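# Approximation schemes for geometric partitioning with robust connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to divide a convex polygon into n sub-regions so that n vehicles, one placed anywhere in each sub-region, form a connected network with the smallest possible communication radius. Carlsson, Behroozi and Li approximated this problem within a factor of 2.77, and the continuous k-centers problem in a convex polygon within 1.99. We replace both factors by 1+ε, with the same asymptotic running time for every fixed ε>0. For convex sub-regions, which may be single points, we lower their factor 5.94 to 6/5+ε in polynomial time, and to 1+ε for polygons of bounded aspect ratio or with a bounded number of sides. Keeping their bound on the areas as well, we obtain 4+ε. For convex sub-regions of equal area, we lower their factor 7.31 to 5/2 in polynomial time. The constants in these running times are very large.

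## 1 Introduction

Consider n≥2 vehicles that patrol a convex polygon C, each within its own territory. Two vehicles can exchange messages when they are at most r apart. Since the vehicles move independently, the territories should keep the network connected wherever the vehicles happen to be.

For a finite set of points X, let G_r(X) be the graph that joins points at distance at most r. A *partition* of C consists of disjoint nonempty sets R₁,…,Rₙ whose union is C, and a *selection* consists of one point from each set. The *connectivity radius* of the partition is the least r for which every selection is connected. Carlsson, Behroozi and Li [5] posed the problem

$$\min_{R_1,\dots,R_n,\;r} r\quad\text{s.t.}\quad G_r(X)\text{ is connected for every selection }X.\tag{$*$}$$

As in [5], sub-regions need not be closed and may be single points. Let C have m sides, area A and aspect ratio AR(C), defined below. Our guarantees compare with theirs as follows.

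| Problem | Factor in [5] | Factor here | Time for fixed ε |
|---|---|---|---|
| (∗) | 2.77 | 1+ε | O(m+n log m) |
| Continuous k-centers | 1.99 | 1+ε | O(m+k log m) |
| (∗), convex sub-regions | 5.94 | 6/5+ε | polynomial |
| Same, if min{m, AR(C)} ≤ δn for a certain δ=δ(ε)>0 | 5.94 | 1+ε | polynomial |
| (∗), convex, with an area bound | 5.94, areas ≤ 22A/(9n) | 4+ε, areas ≤ 2A/n | O(m+n log(mn)) |
| (∗), convex, equal areas | 7.31 | 5/2 | polynomial; O(m+n) if n≥10¹⁰ |

The algorithms marked "polynomial" use quantifier elimination when n is below a large constant, so their interest is theoretical. One consequence costs nothing: a new lower bound shows that the equal-area algorithm of [5] already has factor 4.67.

### Related work

We know of no earlier improvement of the four factors of [5] for arbitrary polygons and arbitrary n or k. Connectivity under worst-case selection from *given* regions was studied by Chambers et al. [6]. The equal-area algorithm of [5] comes from Aronov, Carmi and Katz [2]. Pach and Tardos [14] recently studied partitions into fat convex pieces of equal area.

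We show that (∗) is equivalent to the *connected disk covering problem*, for which Xu et al. [15] gave a factor of 2.81. Our scheme improves that result too. Asymptotically optimal patterns for large fat regions are known for connected covers [3] and ordinary covers [9]. Du and Xu [8] obtain factor 1.8841 for a different problem, in which the centers must lie on the boundary. Aamand et al. [1] give a scheme for minimizing the *number* of small pieces in a cover or partition.

Solving blocks separately is a standard method for covering [10] and connected domination [7]. It approximates the number of points, and we add a lemma that exchanges surplus points for a slightly larger radius.

Keller and Perles [11] proved that if s≥3 disjoint convex sets cover all but finitely many points of the plane, they miss at most 5s−11 points, and that this is sharp. Lemma 12 is a version of their bound for holes that need not be points. Combining a planarity count with the Tutte–Berge formula follows Nishizeki and Baybars [13].

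### Notational conventions

We place a diameter of C on the x-axis, from (0,0) to (d,0). The axis-aligned bounding box Q has width d and height h≤d, and AR(C)=d/h. We have dh/2≤A≤dh, and C contains the vertical segment from any of its points to the axis. We write B(z,r) for a closed disk and assume 0<ε≤1. Algorithms run on a real RAM with the floor function and roots of polynomials of bounded degree.

An *r-cover* of a set is a finite set X within distance r of each of its points. It is *connected* if G_r(X) is connected. Covers are of C unless stated otherwise. We use three immediate facts.

- A λ-Lipschitz map φ takes a (connected) r-cover of C to a (connected) λr-cover of φ(C). In particular, nearest-point projection moves a cover into C at no cost.
- Moving each point by at most s increases the radius by at most 2s.
- If the points of a connected r-cover are single-point sub-regions of a partition, its connectivity radius is at most r.

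Comparing lengths and areas, as in [5, Lemma 13], shows that a cover with at most k points has radius at least r₀(k)=max{d/(2k), √(A/(πk))}. Every r≥r₀(k) satisfies

$$d\le 2kr,\qquad dh\le 2\pi kr^2,\qquad h\le 3r\sqrt k.\tag{1}$$

## 2 Convex sub-regions of equal area

We start with two lemmas that are also needed later.

**Lemma 1.** *Let a partition have connectivity radius at most r. For each z∈R_i there is a j≠i with R_j⊆B(z,r). Moreover, any choice of one point from the closure of each sub-region is a connected r-cover.*

*Proof.* If no such j existed, we could select z together with points at distance greater than r from z in all other sub-regions. This proves the first claim, and hence the covering property. The least radius that connects n points depends continuously on them, so connectivity extends to the closures. □

**Lemma 2.** *In a partition into convex sets, the closure of each sub-region is a polygon, a segment or a point. For fixed n and ε, problem (∗) with convex sub-regions, with or without equal areas, can be solved within a factor of 1+ε in time polynomial in m.*

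*Proof.* Separate R_i and R_j weakly by a line, and then separate their traces on that line. This splits the plane into complementary convex sets H_ij⊇R_i and H_ji⊇R_j. Each is an open half-plane together with none, all, or a ray of its boundary. The sets C∩⋂_{j≠i}H_ij are disjoint and contain the sets R_i, so they equal them. This proves the first claim.

For fixed n, a partition is therefore described by boundedly many real parameters and discrete choices. The requirement that the sets be nonempty, cover C and have connectivity radius at most r is a first-order formula over the reals. It has boundedly many variables and O(m) polynomials of bounded degree.

To impose equal areas, enumerate the m^{O(n²)} possibilities for the sides and vertices of C met by the lines. In each case the shoelace formula expresses the areas as piecewise rational functions of bounded complexity, because a fixed chain of ∂C contributes a constant.

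With a fixed number of variables, cylindrical algebraic decomposition decides such formulas and finds a witness in polynomial time [4]. The optimum lies in [d/(2n),d] by Lemma 1, so it suffices to try r=(1+ε)^i d/(2n) for i=0,1,… □

The next bound replaces the constant √(2/π)≈0.80 of [5, Theorem 1].

**Theorem 3.** *Every partition into n convex sub-regions of equal area has connectivity radius at least (5/4)√(A/n).*

*Proof.* Scale so that A=n, and suppose that the connectivity radius is at most r=5/4. For a sub-region R, let S={z : R⊆B(z,r)}. By Lemma 1, the n sets S∖R cover C. We reach a contradiction by showing that each has area less than 1.

Let D be the diameter of R. If D>2r, then S is empty. If D≤r, then R⊆S. Since the difference set S−R lies in B(0,r), the Brunn–Minkowski inequality gives √Area(S)+1≤r√π. Hence Area(S∖R)<0.48.

In the remaining case put c=D/(2r)∈(1/2,1] and μ=1/c−1. Let p,q be the endpoints of a diameter of cl R, with midpoint o. The set S lies in the lens Λ=B(p,r)∩B(q,r). For x∈R, the point o+μ(x−o) belongs to cl R, and its distances from p and q are at most (1−μ)D/2+μD=r. Thus Area(R∩Λ)≥μ², and

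$$\operatorname{Area}(S\setminus R)\le\Psi(c):=\frac{25}{8}\left(\arccos c-c\sqrt{1-c^2}\right)-\left(\frac1c-1\right)^2.$$

We have

$$\Psi'(c)=\sqrt{1-c^2}\left(\frac{2}{c^3}\sqrt{\frac{1-c}{1+c}}-\frac{25}{4}\right).$$

The second factor is decreasing, positive at 0.55 and negative at 0.56. So Ψ is largest somewhere in [0.55,0.56], where Ψ′<0.24. Since Ψ(0.55)<0.985, we obtain Ψ<0.99. □

The proof of [5, Theorem 8] shows that its algorithm either is within √(17/2) of optimal or has radius at most √(34A/n). By Theorem 3, that algorithm has factor 4√34/5<4.67.

To reach 5/2 we cut C into rows parallel to its diameter. For the rest of this section let A=n≥10¹⁰, so that d≥√n≥10⁵. Call y a *level* if it lies in the vertical range of C and the part of C above height y has integer area. Let F be the greatest ordinate in C.

**Lemma 4.** *There are levels 0≤y₀<⋯<y_J=F, with differences b_j=y_j−y_{j−1}, such that:*

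1. *y₀≤0.9;*
2. *if J≥1, then y₀≥0.85 and b₁≤1.05;*
3. *(b_j+b_{j+1})²+4/b_j²≤9.76 for 1≤j<J.*

*Proof.* The expression in condition 3 is convex in b_j. Checking endpoints shows that the condition holds in either of the cases

$$b_j\in[0.92,1.4],\ b_{j+1}\le1.32;\qquad b_j\in[1,1.32],\ b_{j+1}\le1.4.\tag{2}$$

Measure depth downward from F. For 0≤s≤F, the length of the horizontal chord at depth s is nondecreasing in s and is at least ds/F. The top of C is within d of both ends of the diameter, so F≤√3d/2 and the length is at least 1.15s. Any closed interval of heights over which C has area at least 1 contains a level.

If F≤0.9, take J=0. If 0.9<F≤60, every interval of length 0.05 in [0,F] carries area at least d/(800F)>1. Choose y₀∈[0.85,0.9], ascend by steps in [1,1.05] until at most 1.05 remains, and finish at F.

If F>60, work downward. The first level below F has depth at most √(2/1.15)<1.32. Choose the deepest level of depth s≤1.32. The depths (s,2s] carry area at least 1 and contain another level, so s>0.66.

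Next descend by a step in [0.92,1.4]. This is possible because the relevant interval begins below depth 1.58 and carries area at least 1.15·0.48·1.82>1. Continue by steps in [1,1.32], which are possible because 1.15·0.32·2.74>1. Stop when the depth first reaches or exceeds 18.

Below depth 18, every interval of length 0.05 in [0,F] contains a level. Choose y₀∈[0.85,0.9]. The distance Δ from y₀ to the last chosen level exceeds 39. Divide it into ⌈Δ⌉ equal parts, and move each division point by at most 0.025 to a level. The resulting steps lie in [0.925,1.05]. All consecutive steps now satisfy (2). □

> **Algorithm 1: RowPartition(C,n)**
>
> **Input:** A convex polygon C and an integer n≥10¹⁰.
> **Output:** A partition into n convex sub-regions of equal area.
>
> 1. Scale so that A=n.
> 2. Cut C horizontally at the levels of Lemma 4, and at the levels given by its mirror image below the axis.
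> 3. Cut each resulting row vertically into pieces of area 1.
>
> Each cut is assigned to one of its two sides.

### 2.1 Analysis of Algorithm 1

**Theorem 5.** *Problem (∗) with convex sub-regions of equal area has a polynomial-time 5/2-approximation. For n≥10¹⁰, Algorithm 1 attains this factor in time O(m+n).*

*Proof.* Lemma 2 handles n<10¹⁰. Otherwise, one sweep finds all levels and one sweep per row finds the pieces, in total time O(m+n).

Let w₁,w₂ be the widths of the leftmost and rightmost vertical slices of C of area 1, and put ρ=max{5/4,w₁,w₂}. Applying Lemma 1 at the ends of the diameter shows that the optimum is at least w₁ and w₂, as in [5, Theorem 2]. By Theorem 3 it is at least ρ. Shrinking C by the factor 1/√n about an end of the diameter gives w_i≤d/√n, so ρ≤d/80000.

Fix a selection. We connect it using distances whose squares are at most 6.25ρ², a number greater than 9.76. Call the row containing the diameter *central*. By symmetry it suffices to treat this row and those above it.

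*Outer rows.* Let z be a vehicle between y_j and y_{j+1}, with j≥1. The vertical segment from z to the axis crosses the next row down in a chord of length b_j. This chord lies in the closure of one piece, whose width is therefore at most 2/b_j. By Lemma 4, the vehicle of that piece is at squared distance at most 9.76 from z.

If z lies between y₀ and y₁, the central piece directly below it has height g∈[0.85,1.8] and reaches y₀. Its closure contains a segment of the axis spanning its full width, so that width is at most 2/g. The squared distance is at most (1.05+g)²+4/g²<9.4. Thus every vehicle has a path to the central row.

*The central row.* We first show that every vertical slice of this row of width 2.2ρ has area greater than 2. Let H(x) and e(x) be the lengths of the vertical chords of C and of the row. Both functions are concave. At each x, either e(x)=H(x) or e(x)≥0.85.

The area of a slice of fixed width is a concave function of its position, so it is smallest at an end. In particular, every slice of C of width ρ has area at least 1. Concavity gives H≥1/ρ on [ρ/2,d−ρ/2]. Since 1/ρ≤0.8, also e≥1/ρ there.

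For the claim it suffices, by symmetry, to consider the slice over [0,2.2ρ]. If e=H on [0,ρ], its area is at least 1+1.2. Otherwise e(x₀)≥0.85 for some x₀≤ρ. Then concavity gives e≥0.85(1−2.2ρ/d)≥0.84 on [ρ,2.2ρ]. Integrating over [0,ρ/2], [ρ/2,ρ] and [ρ,2.2ρ], we obtain area at least

$$\tfrac14+\tfrac12+1.2\rho\cdot0.84\ge2.01.$$

The union of two consecutive central pieces therefore has width w≤2.2ρ. Its height is at most min{1.8,4/w}. If w≤2.5, its squared diameter is at most 9.49. Otherwise its squared diameter is at most

$$w^2+\frac{16}{w^2}\le4.84\rho^2+\frac{16}{4.84\rho^2}<6.2\rho^2.$$

Consecutive central vehicles are thus adjacent. □

## 3 Problem (∗) without constraints

In this case we can identify the optimum exactly. Let σ(k) be the least radius of a connected cover with at most k points.

**Theorem 6.** *The optimal value of (∗) is σ(n−1).*

*Proof.* Take an optimal connected cover inside C, and add points of C until there are n−1. These points and their complement form a partition of radius at most σ(n−1). This is the form of partition used in [5].

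Conversely, consider any partition of radius r. Since C is connected, two sub-regions have intersecting closures. Choose a common point for those two and one point from every other sub-region. By Lemma 1, this is a connected r-cover with at most n−1 points. □

From now on t≥4 is an integer and η=1/t. The next lemma removes a prescribed fraction of a cover, with an error that does not depend on the shape of C.

**Lemma 7.** *Let p≥2 be an integer. A (connected) r-cover with at most k points can be converted into a (connected) cover with*

$$\text{at most }\Big(1-\frac1p\Big)k+32t^2\sqrt k\ \text{ points}\quad\text{and radius}\quad\frac{p}{p-1}(1+2\eta)r.$$

*Proof.* Project the cover X into C, and move the origin to the midpoint of the diameter. Then X′=(1+η)X is a (connected) (1+η)r-cover of C′=(1+η)C. Since C′=C+ηC, it contains every horizontal translate of C by at most ηd/2.

Divide the horizontal range of C′ into 2t+2 intervals of length ηd/2, and divide each interval into p equal parts. Assign each point of X′ to one part containing its abscissa. In each interval, mark a part with the most points.

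Let ψ be the continuous function that fixes the endpoints of the intervals, is constant on marked parts, and has slope p/(p−1) elsewhere. The map Φ(x,y)=(ψ(x),y) is p/(p−1)-Lipschitz. For (x,y)∈C, there is an x′ in the same interval as x with ψ(x′)=x, and (x′,y)∈C′. Hence Φ(C′)⊇C. So Φ(X′) is a (connected) cover of C of radius p(1+η)r/(p−1).

At least a fraction 1/p of the points belong to marked parts. They are mapped into 2t+2 vertical segments, each of length at most 2h≤6r√k by (1). Round their ordinates to the nearest multiple of ηr and merge coincident points. At most (2t+2)(6t√k+2)≤32t²√k of them remain, and the radius grows by at most ηr. □

**Corollary 8.** *If k≥10⁴t⁶, a (connected) r-cover with at most (1+η/2)k points can be converted into a (connected) (1+4η)r-cover with at most k points.*

*Proof.* Take p=t. The number of points is at most (1−η/2)k+32t²√(2k)≤k. The radius grows by the factor (t+2)/(t−1)≤1+4η. □

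### 3.1 An approximation scheme for problem (∗)

We guess the radius, solve blocks of bounded size exhaustively, and remove the surplus with Corollary 8.

> **Algorithm 2: BlockCover(C,k,ε)**
>
> **Input:** A convex polygon C, an integer k≥1 and ε∈(0,1].
> **Output:** A connected cover of C with at most k points.
>
> Set t=⌈12/ε⌉ and L=200t². For r=r₀(k)(1+η)^i with i=0,1,…, do the following, measuring lengths in units of r.
>
> 1. If k<10⁴t⁶, set u=v=1. Otherwise set u=⌈d/L⌉ and v=⌈h/L⌉. Divide Q into u×v congruent closed *blocks*.
> 2. Subdivide each block into a ⌈td/u⌉×⌈th/v⌉ grid. Its vertices are *nodes*, and nodes within η of C are *targets*.
> 3. For each block B meeting C, find a smallest set Y_B of its nodes that is a connected (1+2η)-cover of its targets.
> 4. Join two of these blocks if they share a target, and take a spanning tree. Let Y consist of all the sets Y_B and one shared target for each tree edge.
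> 5. If k≥10⁴t⁶ and k<|Y|≤(1+η/2)k, apply Corollary 8 to Y.
> 6. If |Y|≤k, project Y into C and return it.

### 3.2 Analysis of Algorithm 2

**Theorem 9.** *Algorithm 2 returns a connected cover of radius at most (1+ε)σ(k) in time O(m+2^{O(ε⁻⁸)}k log m). Consequently, (∗) can be solved within a factor of 1+ε in time O(m+2^{O(ε⁻⁸)}n log m).*

*Proof.* Consider one iteration, with r=1.

*Feasibility.* If two blocks share a point of C, their common side or corner contains a target. Since C is connected, the tree in step 4 exists. Every point of C is within η of a target in its own block. Hence the set Y of step 4 is a connected (1+3η)-cover. Any returned set has radius at most (1+3η)(1+4η).

*Termination.* Suppose that σ(k)≤1, and let X⊆C be a connected 1-cover with at most k points. Assign each point to one block containing it, and let X_B be the set assigned to B.

For a block B meeting C, project *all* of X onto B. The projection preserves connectivity and fixes the targets of B, each of which is within 1+η of X. Points outside X_B land on sides of B shared with other blocks. Move each image by at most η to a node, keeping points that lie on a side on that side. The result is feasible in step 3. Therefore |Y_B| is at most |X_B| plus the number of nodes on shared sides of B.

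Step 4 adds at most uv−1≤(u−1)v+(v−1)u points. In total,

$$|Y|-k\le(u-1)(2th+5v)+(v-1)(2td+5u).$$

If k<10⁴t⁶, the right side is zero. Otherwise u−1≤d/L and v−1≤h/L, so (1) bounds it by

$$\frac{(4t+10)dh+10d}{L}\le\frac{100tk}{L}=\frac{\eta k}{2}.$$

In both cases the algorithm returns. It thus stops no later than the first r≥σ(k), and its ratio is at most (1+η)(1+3η)(1+4η)≤1+ε.

*Running time.* Put s=6r₀(k). The cell centers of a ⌈d/s⌉×⌈h/s⌉ grid on Q form a connected s-cover. By (1), there are at most ⌈k/3⌉ of them if h≤s, and at most 4dh/s²<k otherwise. Hence σ(k)≤6r₀(k), and there are O(t) iterations.

Again by (1), each iteration has O(k) blocks with O(t⁸) nodes each. Exhaustive search takes time 2^{O(t⁸)} per block. After O(m) preprocessing, each projection onto C or intersection test with C takes O(log m) time.

The last assertion follows from Theorem 6 with k=n−1. □

### 3.3 An approximation scheme for the continuous k-centers problem

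The continuous k-centers problem asks for a cover of least radius with at most k points, with no connectivity requirement.

**Theorem 10.** *For every k≥1, the continuous k-centers problem in a convex polygon can be solved within a factor of 1+ε in time O(m+2^{O(ε⁻⁸)}k log m).*

*Proof.* Drop the word "connected" in step 3, and omit the shared targets in step 4. Corollary 8 holds for ordinary covers, and the optimum lies between r₀(k) and σ(k). The proof of Theorem 9 then applies with X an ordinary cover. □

## 4 Problem (∗) with convex sub-regions

The complement of a finite set is generally not convex, so it must now be divided further. We show that five points of a cover cost about six convex sub-regions, and that no partition does better except by using the boundary of C.

**Lemma 11.** *Given a connected r-cover with at most k points, and n≥6k/5+30t√k, we can construct in polynomial time a partition into n convex sub-regions with connectivity radius at most (1+3η)r.*

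*Proof.* Project the cover into C. Move each point vertically toward the axis until its ordinate is a multiple of ηr. By (1), the points now lie on at most 4t√k horizontal lines. A slight contraction about an interior point moves them into the interior of C. This movement and all later ones will total at most ηr/2 per point.

We partition the strip −d<x<2d by building a thin ladder around each occupied line. Take one such line as y=0. Add at most four interior points of C on it, so that its points have abscissas x₁<⋯<x_{5q}. For small α,β>0, let f(x)=α(1+βx²).

- The *upper rail* is the polygonal line through the points (x,f(x)) for x=−d,x₁,x₆,…,x_{5q−4},2d.
- The *lower rail* passes through (x,−f(x)) for x=−d,x₃,x₈,…,x_{5q−2},2d.
- The j-th *rung* joins the upper vertex at x_{5j−4} to the lower vertex at x_{5j−2}.

For β=0 the rungs divide the ladder into q+1 trapezoids. For small β>0 these remain strictly convex quadrilaterals, and both rails bend strictly away from the ladder at each vertex. For small α the ladders are disjoint. The regions between consecutive ladders, and the two outer regions, are then convex too. Every rung and rail segment is a whole side of both adjacent cells.

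Move the points at x_{5j−4} and x_{5j−2} vertically to the ends of the j-th rung. Move those at x_{5j−3}, x_{5j−1} and x_{5j} vertically onto that rung, the upper rail and the lower rail, respectively. For small α they remain in C. Suitable α and β can be computed, since all these conditions are inequalities of bounded degree.

Every vertex inside the strip is now one of our points, and every open edge contains at most one. Make the points single-point sub-regions. If an open edge contains a point, give its two remaining open intervals to different adjacent cells. Otherwise give the open edge to either cell. Each cell receives at most one interval from the relative interior of each side, so it remains convex. Finally, intersect all the sets with C and discard the empty ones.

A line that originally had s points contributes 5q points, q+1 quadrilaterals and one further cell. This is at most 6s/5+7 sets. The total is at most 6k/5+28t√k+1≤n. Split sets of positive area by lines until there are exactly n. The original points moved by at most 3ηr/2, so they form a connected (1+3η)r-cover. □

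For the converse, let 𝒫 be a finite family of disjoint nonempty convex sets with polyhedral closures, possibly unbounded. Its *contact graph* Γ joins two members whose closures meet. Given U⊆𝒫, call a component of Γ−U *enclosed* if the union of the closures of its members is bounded and lies in the interior of ⋃𝒫.

**Lemma 12.** *The graph Γ−U has at most 5|U| enclosed components.*

*Proof.* Represent each enclosed component by the union K of its closures. These sets are disjoint, compact, connected and polygonal, and they avoid the interiors of the members of U. Call a member of U *solid* if it has nonempty interior, and let s be the number of solid members. Say that K *touches* a solid member if it meets its closure.

For a sufficiently small open neighborhood N of K, the set N∖K is covered by members of U whose closures meet K. Non-solid members are nowhere dense. Hence N∖K is covered by the closures of the solid members that K touches.

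Each vertex z of conv K lies in at least two of these closures. Otherwise a single closure cl P would contain all points near z outside conv K. Convexity would then put z in the interior of P, which is impossible.

Consider first the components touching at least three solid members. Their incidences with those members form a simple planar bipartite graph. To draw it, join an interior point of each member to one point of each K touching it, and contract a tree inside each K. Such a graph has at most twice as many edges as vertices, so there are at most 2s of these components.

Now suppose that K touches exactly two solid members P and P′. The set e=cl P∩cl P′ lies on a separating line ℓ. It contains all vertices of conv K, so it contains K. Since N∖ℓ is covered by cl P∪cl P′, we have N∩ℓ⊆e. Thus e has positive length and K lies in its relative interior e°. Pairs of solid members sharing a boundary segment form a simple planar graph, so there are at most 3s such pairs. Their sets e° are disjoint.

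Suppose that e° contains j of the sets K. They leave j+1 gaps, each of which meets a member of U. No member of U meets two gaps, because it would then contain an entire set K, including points of members outside U. So at least j−1 members of U other than P and P′ meet e°.

Each of these members lies in ℓ, since otherwise it would meet the interior of P or P′. It contains no set K, so it has an endpoint in e°. Over all pairs, a non-solid member is therefore counted at most twice. The number of enclosed components is at most 2s+3s+2(|U|−s)≤5|U|. □

**Lemma 13.** *If a partition into n convex sub-regions has connectivity radius r, then C contains:*

1. *a connected r-cover with at most 5(n+m)/6 points;*
2. *a connected r-cover with at most 5n/6 points outside ∂C.*

*Proof.* For part 1, let V consist of all the sub-regions. Let H₁,…,H_m be the open half-planes outside the sides of C. Let W consist of the m convex sets H_i∖(H₁∪⋯∪H_{i−1}), which partition the exterior of C. For part 2, let W consist of the sub-regions whose closures meet ∂C, and let V consist of the others.

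In both cases let Γ be the contact graph of V∪W. By Lemma 2, all closures are polyhedral. Let ν be the size of a maximum matching in Γ[V]. The Tutte–Berge formula [12] gives a set U⊆V such that

$$|V|-2\nu=\operatorname{odd}(\Gamma[V]-U)-|U|,$$

where "odd" counts components of odd order. There are at most |V|−|U| components, so |U|≤ν.

Every component of Γ[V]−U is an enclosed component of Γ−(U∪W). Lemma 12 gives

$$|V|\le2\nu+4|U|+5|W|\le6\nu+5|W|,$$

and hence |V|−ν≤5(|V|+|W|)/6.

Choose one common point from the closures of each matched pair, and one point from each unmatched member of V. In part 2, also choose a point of ∂C in the closure of each member of W. By Lemma 1, these points form the required cover. □

> **Algorithm 3: LadderPartition(C,n,ε)**
>
> **Input:** A convex polygon C, an integer n≥2 and ε∈(0,1].
> **Output:** A partition into n convex sub-regions.
>
> 1. Set t=⌈30/ε⌉. If n<10⁶t⁶, return the partition given by Lemma 2.
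> 2. Set k=⌊5n/6−25t√n⌋ and compute BlockCover(C,k,η).
> 3. Convert this cover into a partition by Lemma 11.

### 4.1 Analysis of Algorithm 3

**Theorem 14.** *For fixed ε, Algorithm 3 runs in polynomial time and solves (∗) with convex sub-regions within a factor of 6/5+ε. Its factor is 1+ε whenever min{m,AR(C)}≤δn, where δ=1/(1600⌈30/ε⌉⁴).*

*Proof.* By Lemma 2 we may assume n≥10⁶t⁶. Then Lemma 11 applies, k≥10⁴t⁶, and 25t√n≤η²n/40. It follows that

$$k^+:=\lfloor(1+\eta/2)k\rfloor\ge(5/6+0.3\eta)n.$$

By Theorem 9, Lemma 11 and Corollary 8, the output has radius at most

$$(1+\eta)(1+3\eta)(1+4\eta)\,\sigma(k^+).\tag{3}$$

Let r be the radius of any partition into n convex sub-regions. We bound σ(k⁺) in three ways.

- In all cases, a selection is a connected r-cover with n points. Since 32t²√n≤0.3ηn, Lemma 7 with p=6 gives σ(k⁺)≤(6/5)(1+2η)r.
- If m≤δn, part 1 of Lemma 13 gives σ(k⁺)≤r.
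- If d/h≤δn, then (1) gives d²≤2πδn²r². The perimeter of C is thus at most 4d≤0.26η²nr. Mark at most 0.26ηn+1≤0.3ηn points along ∂C, with spacing at most ηr. In the cover from part 2 of Lemma 13, move each boundary point to a nearest marked point. This gives σ(k⁺)≤(1+2η)r.

Substitute these bounds in (3). Both claims follow because

$$(1+\eta)(1+2\eta)(1+3\eta)(1+4\eta)\le e^{10\eta}\le1+\varepsilon/2.\qquad\square$$

If min{m,AR(C)} is bounded by a constant M, Lemma 2 handles the remaining cases n<M/δ. We therefore have a polynomial-time approximation scheme for polygons of bounded aspect ratio, and for polygons with a bounded number of sides.

Algorithm 3 does not control areas, whereas [5, Theorem 15] bounds them by 22A/(9n). A simpler construction improves the factor and the area bound together.

**Theorem 15.** *For fixed ε, we can compute in time O(m+n log(mn)) a partition into n convex sub-regions of area at most 2A/n whose connectivity radius is at most 4+ε times the unconstrained optimum of (∗).*

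*Proof.* A connected cover with n−1 points links the ends of the diameter in at most n hops, so d≤nσ(n−1). For n≤4, vertical slices of equal area therefore suffice.

For n≥5, compute a connected cover with at most n−1 points and radius r≤(1+ε/4)σ(n−1). If it has more than one point, properly two-color a spanning tree and keep the smaller class. This leaves a connected 2r-cover. Repeating the step gives a connected 4r-cover with k≤(n−1)/4 points.

Cut C into ⌈n/2⌉ vertical slices of equal area. Within each slice, make the cover points single-point sub-regions, and divide the remainder into the intervals they determine in lexicographic order. Lexicographic intervals are convex, and there are at most ⌈n/2⌉+2k≤n sets in all. Split further if necessary. The time is that of Theorem 9 together with one sort. □

## 5 Conclusions

The unconstrained partitioning problem is equivalent to connected covering with one point fewer. Both it and the continuous k-centers problem in a convex polygon can be approximated to any fixed accuracy in nearly linear time.

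We have not obtained approximation schemes in two cases. For convex sub-regions, our factor remains 6/5+ε when the number of sides and the aspect ratio both exceed δn. For convex sub-regions of equal area, it remains 5/2. It would also be useful to reduce the dependence on ε enough to make the schemes practical.
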